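# Learning non-stationary Gaussian triggering kernels from a single outbreak

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-stationary triggering kernels are often fitted to one large outbreak and then read as maps of transmission. Existing guarantees for flexible kernels assume replicated sequences or a long observation period. We study one realization of a spatio-temporal Hawkes process on a fixed window, with exact event times and a background intensity of order $N\to\infty$. The spatial kernel is an inner product of location-dependent Gaussian mixtures whose ellipses have a common area. We prove that, near a generic field of ellipses, the mean incidence determines the model in a Lipschitz-stable way. For $\beta$-smooth fields, sieve maximum likelihood then recovers the kernel at the locally minimax rate $N^{-\beta/(2\beta+2)}$, although the background and the temporal kernel are unknown. Neural network sieves attain this rate up to logarithms. The design of the kernel is decisive. If the same mixtures are indexed by the source location alone, or if the kernel is an unrestricted smooth function, the local minimax rate is at best a power of $1/\log N$.

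## 1 Introduction

Case-level surveillance records the time and place of each infection. Such data invite models in which transmission changes from one neighborhood to the next. Dong et al. (2021) fit a model of this kind to 38,611 COVID-19 cases observed over 28 weeks in Cali, Colombia. Neural networks assign to each location $s$ a mixture $\phi_s$ of Gaussian densities, and the spatial triggering kernel is $\langle\phi_s,\phi_{s'}\rangle$. The fitted ellipses are interpreted as local directions of spread.

It is not clear that data of this shape can support such an interpretation. There are many cases, but they belong to one epidemic in one city. When the counts are large, the epidemic follows a nearly deterministic path, so the kernel is seen acting on only one family of incidence maps. Two kernels that agree on this family can fit and forecast equally well while describing different transmission patterns.

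In this paper, we ask which kernel designs can be learned from one outbreak. We fix the region and the time window and let the background intensity, and with it the number of cases, be of order $N\to\infty$. We obtain three results.

(a) For the inner-product Gaussian kernel, a generic model is *stable*: any competing model that nearly reproduces its incidence is proportionally close to it (Theorem 1). The competitor need not be smooth or nearby. The result holds for any number of mixture components, any continuous positive background, and any bounded temporal kernel without a latent period. Some genericity condition is necessary.

(b) Near a stable model, maximum likelihood satisfies an oracle inequality for the features and the kernel themselves (Theorem 2). For $\beta$-smooth fields the local minimax rate is $N^{-\beta/(2\beta+2)}$ (Corollary 1). This is the rate for estimating a planar density from $N$ independent points.

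(c) Two natural alternatives admit at best logarithmic minimax rates (Theorem 3). One is the unrestricted smooth kernel. The other uses exactly the same field of ellipses, but attaches each mixture to the source of infection only.

The main step is a uniqueness theorem for blind deconvolution. At each time, the triggered incidence is an unknown exposure map blurred by the unknown mixtures $\phi_s$. We show that a generic field of equal-area Gaussian mixtures is determined by sufficiently many blurred maps, and that one outbreak generically supplies them.

After a review of related work, Section 2 sets up the model. Sections 3 and 4 give the stability theorem and the estimation rates, Section 5 treats the other kernel designs, and Section 6 concludes. All proofs are in the appendices.

**Related work.** The inner-product kernel comes from the process convolutions of Higdon et al. (1999). We use the mixture version of Dong et al. (2021), who bound the error of a likelihood approximation but do not study estimation error. Zhu et al. (2021) index Gaussian mixtures by the source location. Zhu et al. (2022) use neural spectral expansions and show that the true kernel is locally identifiable from the expected log-likelihood. Theorem 3 shows that identifiability alone does not give a useful rate from one outbreak.

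Nonparametric theory for Hawkes processes has concentrated on other sampling schemes. Hansen et al. (2015) and Donnet et al. (2020) treat finitely many types over long periods, and Baars et al. (2026) treat graphon Hawkes processes as the horizon grows. Miscouridou and Sulem (2026) obtain posterior rates for shift-invariant spatio-temporal kernels from independent replicates. A large background on a fixed window is the regime of Chen and Hall (2013), who study parametric temporal models; see also Kwan et al. (2024). To our knowledge, no convergence rate for a nonparametric location-dependent kernel was known in this regime.

For linear differential equations, one trajectory identifies the system exactly when the initial state is a cyclic vector (Stanhope et al., 2014). Prasse and Van Mieghem (2022) and Keliger and Horváth (2025) explain why network epidemics can be predictable while the network is hard to reconstruct. Theorem 3(a) is a statistical form of this obstruction. Our main contribution is to show that the inner-product Gaussian kernel escapes it.

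Several of our tools have known origins. Combining a prediction bound with a stability estimate is standard in statistical inverse problems (Nickl, 2023), as is the use of compactness to pass to finitely many measurements (Alberti and Santacesaria, 2022). Generic simplicity of eigenvalues goes back to Uhlenbeck (1976). The fact that a symmetric blur has a real Fourier transform underlies the blur invariants of Flusser and Suk (1998). Our likelihood argument follows Wong and Shen (1995) and van de Geer (1995).

## 2 Model description and preliminary analysis

### 2.1 Background: Spatio-temporal point processes

Fix $T>0$, an integer $R\ge1$ and a bound $B>1$. The region $S\subset\mathbb R^2$ is the closure of a nonempty bounded open set, and its boundary has measure zero. We observe one point process $\{(t_i,s_i)\}$ on $[0,T]\times S$, started from an empty history, with conditional intensity
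$$
\lambda(t,s)=N\mu(s)+\sum_{t_i<t}\nu(t-t_i)\,\upsilon(s,s_i).\tag{1}
$$
Here $N\ge1$ is a known scale. The background $\mu:S\to[1/B,B]$ and the temporal kernel $\nu:[0,T]\to[0,B]$ are measurable, and the spatial kernel $\upsilon\ge0$ is bounded and measurable. Landmark effects are part of $\mu$. We do not assume subcriticality. The log-likelihood is
$$
\ell=\sum_i\log\lambda(t_i,s_i)-\int_0^T\!\!\int_S\lambda(t,s)\,ds\,dt .
$$

Let $Kf(s)=\int_S\upsilon(s,s')f(s')\,ds'$, and let $*$ denote convolution in time over $[0,t]$. The mean incidence $m=\mathbb E\lambda/N$ solves $m=\mu+\nu*Km$. Therefore
$$
m(t,\cdot)=\sum_{j\ge0}V_j(t)K^j\mu,\qquad V_0=1,\quad V_{j+1}=\nu*V_j,\quad V_j(t)\le\frac{(Bt)^j}{j!}.\tag{2}
$$
We write $V(t)=V_1(t)=\int_0^t\nu$.

Equation (2) shows the difficulty. The mean reveals $K$ only through the functions $K^j\mu$, and their weights decay factorially. At most $O(\log N/\log\log N)$ terms exceed the noise level $N^{-1/2}$.

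### 2.2 The inner-product Gaussian kernel

Let $H=L^2(\mathbb R^2)$, and let $\kappa(s,\Sigma)\in H$ be the Gaussian density with mean $s$ and covariance $\Sigma$. For $a>0$ and $q=(q^1,q^2)\in\mathbb R^2$, put
$$
\Sigma(a,q)=a\sqrt{1+|q|^2}\,I+a\begin{pmatrix}q^1&q^2\\ q^2&-q^1\end{pmatrix}.
$$
This parametrizes the hyperboloid $\mathbb H_a=\{\Sigma\succ0:\det\Sigma=a^2\}$ of ellipses with a common area. The area $A$, scale $\tau_z$ and focus point $\psi\in\mathbb C$ of Dong et al. (2021) correspond to $a=\tau_z^2A/\pi$ and $q^1+iq^2=\pi\psi^2/(2A)$.

A mixture is described by $\theta=(w_1,\dots,w_R,q_1,\dots,q_R)$ with $\sum_rw_r=1$. We identify this affine space with $\mathbb R^p$, where $p=3R-1$, and set
$$
\phi(a,s,\theta)=\sum_{r=1}^Rw_r\,\kappa\big(s,\Sigma(a,q_r)\big),\qquad \Theta=\{\theta:\ w_r\ge0,\ |q_r|\le B\text{ for all }r\}.
$$
A *model* is a tuple $\eta=(a,\theta(\cdot),\mu,\nu)$ with $a\in[1/B,B]$ and a measurable field $\theta:S\to\Theta$. Its features and spatial kernel are
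$$
\phi_s=\phi(a,s,\theta(s)),\qquad \upsilon(s,s')=\langle\phi_s,\phi_{s'}\rangle.\tag{3}
$$

Let $\mathcal M$ be the set of all models. We use two distances:
$$
d(\eta,\tilde\eta)^2=\int_S\|\phi_s-\tilde\phi_s\|_H^2\,ds+\|\mu-\tilde\mu\|_2^2+\|V-\tilde V\|_2^2,
$$
$$
d_\infty(\eta,\tilde\eta)=|a-\tilde a|+\|\theta-\tilde\theta\|_\infty+\|\mu-\tilde\mu\|_\infty+\|\nu-\tilde\nu\|_\infty .
$$
The loss $d$ is bounded on $\mathcal M$ and ignores the labels of the components. It controls the kernel, since $\|\upsilon-\tilde\upsilon\|_{L^2(S\times S)}\le C\,d(\eta,\tilde\eta)$.

Throughout, $c$ and $C$ are positive constants that do not depend on $N$. Hölder functions on $S$ are restrictions of Hölder functions on the plane.

## 3 Stability of the kernel representation

Suppose the data come from $\eta$, with mean incidence $m_\eta$. If we evaluate a candidate $\tilde\eta$ on these data, its intensity divided by $N$ converges to
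$$
F_\eta(\tilde\eta)=\tilde\mu+\tilde\nu*\tilde Km_\eta .
$$
In particular $F_\eta(\eta)=m_\eta$. We call $\eta_0\in\mathcal M$ *stable* if there are $\delta,C>0$ such that
$$
d(\eta,\tilde\eta)\le C\,\|F_\eta(\tilde\eta)-m_\eta\|_{L^2([0,T]\times S)}\tag{4}
$$
for every $\eta\in\mathcal M$ with $d_\infty(\eta,\eta_0)<\delta$ and **every** $\tilde\eta\in\mathcal M$.

**Theorem 1** (Generic stability). *Fix $a$, a continuous $\mu$, and a temporal kernel $\nu$ with $V(t)>0$ for all $t>0$. Let $\theta=\bar\theta+\zeta$, where $\bar\theta:S\to\mathbb R^p$ is continuous and the coordinates of $\zeta$ are independent Matérn Gaussian fields with any positive variance, range and smoothness. Almost surely on the event $\theta(S)\subset\Theta$, the model $(a,\theta,\mu,\nu)$ is stable.*

*In particular, for such $a,\mu,\nu$, the stable fields form an open set in the uniform norm. For every $\beta>0$ they are $C^\beta$-dense among the $C^\beta$ fields with values in $\Theta$.* (See the proof in Appendices A–C.)

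**Remark** (Genericity is needed). Let $S$ be a disc centered at $0\in\mathbb C$, let $\mu$ be constant, and let $R=1$. For small $\epsilon>0$, consider the spiral fields $q_\pm(s)=\pm i\epsilon s^2$. Both operators $K_\pm$ commute with rotations, and a reflection exchanges them. Hence they preserve radial functions and agree on them. The right side of (4) therefore vanishes for this pair, although the features differ. By Lemma 6 below, the Kullback–Leibler divergence between the two processes stays bounded as $N\to\infty$. No estimator is consistent at both.

## 4 Optimal estimation by maximum likelihood

**Theorem 2** (Oracle inequality). *Let $\eta_0$ be stable, with $\delta$ as in (4). Suppose $\mathcal F\subset\mathcal M$ contains an $N^{-1}$-net for $d_\infty$ with at most $e^{D}$ elements, where $D\ge1$. Let $\hat\eta\in\mathcal F$ be an estimator with $\ell(\hat\eta)\ge\sup_{\mathcal F}\ell-1$. Then, for every $\eta\in\mathcal M$ with $d_\infty(\eta,\eta_0)<\delta$,*
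$$
\mathbb E_\eta\,d(\hat\eta,\eta)^2\le C\Big\{\inf_{\eta^*\in\mathcal F}d_\infty(\eta^*,\eta)^2+\frac DN\Big\}.
$$
*The constant $C$ does not depend on $N$, $\mathcal F$ or $\eta$.* (See the proof in Appendix D.)

Let $\mathcal M_\beta(L)$ be the set of models for which $\|\theta\|_{C^\beta}$, $\|\mu\|_{C^\beta}$ and $\|\nu\|_{C^{\beta/2}}$ are at most $L$.

**Corollary 1** (Local minimax rate). *Let $\beta>0$. Let $\eta_0\in\mathcal M_\beta(L/2)$ be stable, with $\theta_0$ taking values in the interior of $\Theta$. Put $\mathcal U=\{\eta\in\mathcal M_\beta(L):d_\infty(\eta,\eta_0)<\delta\}$, with $\delta$ as in (4). Then, as $N\to\infty$,*
$$
\inf_{\hat\eta}\sup_{\eta\in\mathcal U}\mathbb E_\eta\,d(\hat\eta,\eta)^2\ \asymp\ \inf_{\hat\upsilon}\sup_{\eta\in\mathcal U}\mathbb E_\eta\|\hat\upsilon-\upsilon\|_{L^2(S\times S)}^2\ \asymp\ N^{-\beta/(\beta+1)} .
$$
*The lower bounds hold even if $a,\mu,\nu$ are known. The upper bounds are attained by maximum likelihood over a finite sieve, and within a factor $\log^3N$ by maximum likelihood over sparse ReLU networks.* (See the proof in Appendix D.)

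**Remark.** Theorem 2 does not depend on the activation function. Consider a fixed softplus architecture with the landmark background and half-Gaussian temporal kernel of Dong et al. (2021), with all parameters in a compact set on which the model lies in $\mathcal M$. Then $D=O(\log N)$. If the true model is stable and belongs to this family, the squared error is $O(\log N/N)$.

## 5 Comparison with other kernel designs

One might expect the same rate for any kernel built from a smooth field of ellipses. To test this, consider the *source-indexed* kernel
$$
\upsilon^{\rm src}(s,s')=\phi_{s'}(s).\tag{5}
$$
Under (5), a case at $s'$ scatters its offspring according to the mixture at $s'$. This is a separable, equal-area analogue of the design of Zhu et al. (2021). It has the same parameters as (3).

**Theorem 3** (Logarithmic lower bounds). *Fix $\mu,\nu$ and $\beta,L>0$. In each case below there are, for all large $N$, two processes (1) whose Kullback–Leibler divergence tends to zero.*

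*(a) Unrestricted kernels. Let $\upsilon$ be any kernel bounded above and away from zero. The two kernels are $\upsilon$ and $\upsilon_N=\upsilon+f_N\otimes f_N\ge0$, for a smooth function $f_N$, and*
$$
\|\upsilon_N-\upsilon\|_{C^\beta}\le L,\qquad \|\upsilon_N-\upsilon\|_{L^2(S\times S)}^2\ge c\Big(\frac{\log\log N}{\log N}\Big)^{\beta}.
$$

*(b) Source-indexed kernels. Fix $a$ and any continuous field $\theta_0$ with values in the interior of $\Theta$. The two kernels are of the form (5), with fields $\theta_N^\pm$ that converge uniformly to $\theta_0$, and*
$$
\|\theta_N^\pm-\theta_0\|_{C^\beta}\le L,\qquad \int_S\|\phi_s^+-\phi_s^-\|_H^2\,ds\ge c\,(\log N)^{-3(\beta+1)}.
$$

*In each case, every estimator has a mean squared error of at least the displayed order under one of the two processes.* (See the proof in Appendix E.)

**Remark.** On the same parameter set $\mathcal U$ and with the same loss $d^2$, the minimax risk is of order $N^{-\beta/(\beta+1)}$ under (3) and at least $c(\log N)^{-3(\beta+1)}$ under (5). Under (3), the incidence at $s$ depends directly on the ellipses at $s$. Under (5), the ellipses enter only after Gaussian averaging over sources. Positive semidefiniteness alone does not explain the fast rate, because the perturbation in (a) preserves it. We do not claim that the logarithmic exponents are sharp.

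## 6 Conclusions

Near a generic model, one large outbreak is enough to recover the inner-product Gaussian kernel and its features at the rate of planar density estimation. It also separates the exogenous background from transmission. The same data give at best logarithmic minimax rates for source-indexed and unrestricted kernels. Whether a fitted transmission map can be trusted therefore depends on how the kernel is built, and good forecasts do not settle the question.

The results have limits. They use exact event times and the exact likelihood, and they assume that the likelihood can be maximized. The constants in (4) come from a compactness argument and may be large. The temporal kernel is recovered through its integral $V$. Weekly aggregation, outbreaks grown from a few seeds, and explicit stability constants remain open.

## A Rigidity of Gaussian features

"Analytic" means real-analytic. A sequence in $H$ is *total* if its span is dense. We write $z=(s,\theta)\in\mathbb R^{2+p}$, $\hat f(\xi)=\int e^{i\xi\cdot x}f(x)\,dx$, and $e_M(\xi)=\exp(-\xi^\top M\xi/2)$ for symmetric $M$. Then $\hat\kappa(s,\Sigma)=e^{i\xi\cdot s}e_\Sigma$. This formula shows that $\phi$ is an analytic $H$-valued function on $(0,\infty)\times\mathbb R^{2+p}$. We use three elementary facts.

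**(F1)** If $\sum_kP_ke_{M_k}=0$, with polynomials $P_k$ and distinct symmetric matrices $M_k$, then every $P_k$ is zero. To see this, restrict to a generic ray and let $|\xi|\to\infty$.

**(F2)** No nonempty open subset of the hyperboloid $\mathbb H_a$ lies in an affine plane.

**(F3)** Call $\theta$ *regular* if all $w_r\neq0$ and the $q_r$ are distinct. The derivative of $\phi$ in a direction $(\dot a,\dot\theta)$ has Fourier transform
$$
e^{i\xi\cdot s}\sum_r\big(\dot w_r-\tfrac12w_r\,\xi^\top\dot\Sigma_r\xi\big)e_{\Sigma_r},\qquad \sum_r\dot w_r=0,\quad \operatorname{tr}(\Sigma_r^{-1}\dot\Sigma_r)=\frac{2\dot a}{a},\tag{6}
$$
where $\Sigma_r=\Sigma(a,q_r)$. By (F1), at a regular $\theta$ this derivative is injective, and $\phi(a,s,\theta)$ determines $(a,\theta)$ up to the order of the components.

**Lemma 1.** *Let $\mathcal C$ be the closure of the set of unit vectors in $H$ of the form $\sum_{k=1}^{2R}c_k\kappa(s,\Sigma(a_k,q_k))$, where $c_k\in\mathbb R$, $s\in S$, $a_k\in[1/B,B]$ and $|q_k|\le B$. Then $\mathcal C$ is compact.*

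*Proof.* Since $S$ is compact, it suffices to treat $s=0$. Let $f$ be such a vector and let $\omega$ be a unit direction. Then $y(x)=f(\sqrt x\,\omega)$ is a combination of $2R$ exponentials $e^{-\lambda_kx}$, with all $\lambda_k$ in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

The vector $Y=(y,y',\dots,y^{(2R-1)})$ solves a linear system whose matrix is the companion matrix of $\prod_k(X+\lambda_k)$. These matrices form a compact family with spectra in $[-\lambda_+,-\lambda_-]$. Hence $|Y(x)|\le Ce^{-\lambda_-x/2}|Y(0)|$. Also $|Y(0)|^2\le C\int_0^1y^2$, because this integral is positive and continuous on the compact set of exponents and unit initial vectors. Therefore
$$
\int_X^\infty y^2\le Ce^{-\lambda_-X}\int_0^\infty y^2 .
$$
Integrating over $\omega$ gives $\int_{|x|>\rho}f^2\le Ce^{-\lambda_-\rho^2}$.

The same argument applies to $\hat f$. A bounded subset of $L^2$ is relatively compact if its elements and their Fourier transforms have uniformly small tails (Pego, 1985). ∎

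The next lemma says that a linear correspondence between Gaussian features that preserves centers is a Fourier multiplier.

**Lemma 2.** *Let $(g_j)$ be total in $H$, let $\gamma_j\in H$, and let $a>0$. Let $\chi$ be an analytic $H$-valued function on a nonempty open set $W\subset\mathbb R^{2+p}$. Suppose that for each $z=(s,\theta)\in W$:*

*(i) $e^{-i\xi\cdot s}\hat\chi(z)$ is a sum of at most $R$ terms $Pe_M$, with $P$ a real polynomial and $M\succ0$;*

*(ii) $\langle\chi(z),g_j\rangle=\langle\phi(a,z),\gamma_j\rangle$ for all $j$.*

*Then there is a function $Q=Pe_M$, with $P$ a real polynomial and $M$ symmetric, such that $\hat\gamma_j=Q\hat g_j$ for all $j$, and $\hat\chi(z)=Q\hat\phi(a,z)$ on a nonempty open subset of $W$.*

*Proof.* Shrink $W$ to a product of balls in the variables $s,w,q_1,\dots,q_R$. Write the $r$th vertex of the weight simplex as an affine combination of weights in the $w$-ball. Let $\chi_r$ be the same combination of values of $\chi$. Since $\phi$ is affine in $w$,
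$$
\langle\chi_r,g_j\rangle=\langle\kappa(s,\Sigma(a,q_r)),\gamma_j\rangle\quad\text{for all }j.\tag{7}
$$
By totality, $\chi_r$ depends only on $(s,q_r)$, and $\chi=\sum_rw_r\chi_r$.

Fix $r$, and write $q=q_r$, $\Sigma=\Sigma(a,q)$ and $E_k=\partial\Sigma/\partial q^k$ for $k=1,2$. The Gaussian density satisfies the heat equations
$$
\partial_{q^k}\kappa=\tfrac12\operatorname{tr}(E_k\nabla_s^2)\kappa .
$$
By (7) and totality, so does $\chi_r$. Put $u=e^{-i\xi\cdot s}\hat\chi_r$. This is a smooth function of $(s,q)$ with values in $L^2$ of any ball in $\xi$, and it is real by (i). The heat equations become
$$
\partial_{q^k}u=\tfrac12\operatorname{tr}(E_k\nabla_s^2)u+i\,(E_k\xi)\cdot\nabla_su-\tfrac12(\xi^\top E_k\xi)\,u .
$$
The imaginary part gives $(E_k\xi)\cdot\nabla_su=0$ for $k=1,2$.

Every nontrivial combination $E$ of $E_1,E_2$ is a nonzero symmetric $2\times2$ matrix with $\operatorname{tr}(\Sigma^{-1}E)=0$, and is therefore invertible. So $E_1\xi$ and $E_2\xi$ span $\mathbb R^2$ when $\xi\ne0$, and $\nabla_su=0$. The real part now gives $u=Q_r(\xi)e_\Sigma(\xi)$, where $Q_r$ does not depend on $(s,q)$. By (i), $Q_r$ is a finite sum of terms $P_ke_{M_k}$ with symmetric $M_k$.

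By (7) and Plancherel's formula,
$$
\int e^{i\xi\cdot s}e_\Sigma(\xi)\,\overline{(Q_r\hat g_j-\hat\gamma_j)(\xi)}\,d\xi=0
$$
for $s$ in a ball. Both $e_\Sigma$ and $Q_re_\Sigma$ have Gaussian decay, so the integral is entire in $s$. Thus $\hat\gamma_j=Q_r\hat g_j$. By totality, the $\hat g_j$ have no common zero set of positive measure. Hence all $Q_r$ equal one function $Q$, and $\hat\chi=Q\hat\phi$.

Suppose $Q$ has $n$ nonzero terms with distinct matrices $M_k$. Choose a regular $\theta$ for which the $nR$ matrices $M_k+\Sigma_r$ are distinct. Then (F1) and (i) give $nR\le R$, so $n\le1$. ∎

Call a continuous field $\theta_0:S\to\mathbb R^p$ *free* if it satisfies no local analytic relation. Precisely, suppose $h$ is analytic on an open ball of $\mathbb R^{2+p}$ that contains the graph of $\theta_0$ over some disc in $S$. If $h$ vanishes on that piece of the graph, we require $h\equiv0$.

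**Lemma 3** (Blind deconvolution). *Let $\theta_0$ be free, let $a_0>0$, and put $\phi^0_s=\phi(a_0,s,\theta_0(s))$. Let $(g_j)$ be total and let $\gamma_j\in H$.*

*(a) Let $a>0$. Suppose that for almost every $s\in S$ there is $\theta\in\Theta$ with $\langle\phi(a,s,\theta),\gamma_j\rangle=\langle\phi_s^0,g_j\rangle$ for all $j$. Then $a=a_0$ and $\gamma_j=g_j$ for all $j$. Hence every such pair $(s,\theta)$ has $\phi(a,s,\theta)=\phi_s^0$.*

*(b) Let $\alpha\in\mathbb R$. Suppose that for almost every $s$ with $\theta_0(s)$ regular there is $u\in\mathbb R^p$ with*
$$
\langle\alpha\,\partial_a\phi+\partial_\theta\phi\cdot u,\ g_j\rangle=\langle\phi,\gamma_j\rangle\quad\text{for all }j,\tag{8}
$$
*where $\phi$ and its derivatives are evaluated at $(a_0,s,\theta_0(s))$. Then $\gamma_j=0$ for all $j$.*

*Proof.* The non-regular parameters form the zero set of a nonzero polynomial. By freeness, $\theta_0(s_*)$ is regular at some interior point $s_*$. Put $G_j(z)=\langle\phi(a_0,z),g_j\rangle$. By (F3) and totality, there is a set $I$ of $p$ indices for which
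$$
\Psi(z)=\big(s,(G_j(z))_{j\in I}\big)
$$
is an analytic diffeomorphism from a ball $W_0$ around $(s_*,\theta_0(s_*))$ onto an open set. We take $W_0$ to contain only regular parameters. Let $O\subset S$ be a disc over which the graph of $\theta_0$ lies in $W_0$.

(a) Since $\Theta$ is compact, the hypothesis holds for every $s\in O$. Put $\tilde G_j(z)=\langle\phi(a,z),\gamma_j\rangle$ and $\tilde\Psi(z)=(s,(\tilde G_j(z))_{j\in I})$. The map $\Gamma=\Psi^{-1}\circ\tilde\Psi$ is analytic on the open set $\tilde\Psi^{-1}(\Psi(W_0))$ and preserves $s$. Within this open set, let
$$
Y=\{z:\ G_j(\Gamma(z))=\tilde G_j(z)\text{ for all }j\}.
$$
By hypothesis, $\Gamma(Y)$ contains the graph of $\theta_0$ over $O$.

We claim that $Y$ has nonempty interior. Suppose not. At each point of $Y$, some defining function then vanishes to finite order, so one of its derivatives $h$ has $h=0$ and $\nabla h\ne0$ there. Thus $Y$ is covered by countably many analytic hypersurfaces.

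The analytic image of an $n$-dimensional analytic manifold is covered by countably many compact subsets of analytic submanifolds of dimension at most $n$. This follows by induction on $n$: on each component, apply the constant rank theorem where the rank is maximal, and cover the remaining proper analytic subset by hypersurfaces as above. By Baire's theorem, the graph of $\theta_0$ over a smaller disc lies in one submanifold of dimension less than $2+p$. This contradicts freeness and proves the claim.

Apply Lemma 2 on the interior of $Y$ to $\chi(z)=\phi(a_0,\Gamma(z))$. At $\xi=0$ we get $P(0)=1$. At regular parameters, (F1) shows that $P$ is constant and that $M+\Sigma(a,q_1)\in\mathbb H_{a_0}$. Therefore
$$
a_0^2=\det(M+\Sigma)=\det M+a^2+\operatorname{tr}(\operatorname{adj}(M)\Sigma)
$$
for $\Sigma$ in an open subset of $\mathbb H_a$. By (F2), $M=0$ and $a=a_0$. So $Q=1$ and $\gamma_j=g_j$. The last assertion follows from totality.

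(b) For $z\in W_0$, consider (8) at the point $(a_0,z)$. The equations with $j\in I$ have a unique solution $u(z)$, which is analytic in $z$. With this choice, the remaining equations hold almost everywhere on the graph over $O$. By continuity and freeness they hold on all of $W_0$.

Apply Lemma 2 to $\chi(z)=\alpha\,\partial_a\phi+\partial_\theta\phi\cdot u(z)$, whose transform has the form (6). Suppose $P\neq0$. By (F1), the sets $\{M+\Sigma_r\}$ and $\{\Sigma_r\}$ coincide, and summing their elements gives $M=0$. Then
$$
w_rP=\dot w_r-\tfrac12w_r\,\xi^\top\dot\Sigma_r\xi\quad\text{for each }r .
$$
Summing over $r$ at $\xi=0$ gives $P(0)=0$. Hence $P=-\frac12\xi^\top E\xi$ for a fixed symmetric matrix $E$, and $\dot\Sigma_1=E$ on an open set of $z$. By (6), $\operatorname{tr}(\Sigma_1^{-1}E)=2\alpha/a_0$ while $\Sigma_1^{-1}$ ranges over an open subset of $\mathbb H_{1/a_0}$. By (F2), $E=0$, a contradiction. Thus $Q=0$ and every $\gamma_j$ is zero. ∎

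## B Properties of generic fields

In this appendix, $a$, $\mu$ and the random field $\theta$ are as in Theorem 1. The Cameron–Martin space of a Matérn field contains the restriction of every smooth compactly supported function, with norm bounded by a Sobolev norm. Consequently, for each nonzero smooth field $h$, we can write $\theta=Zh+\theta'$, where $Z$ is a nondegenerate normal variable independent of $\theta'$.

**Lemma 4.** *The field $\theta$ is almost surely free.*

*Proof.* Suppose a nonzero analytic function $h$ vanishes on a piece of the graph. Its derivatives in $\theta$ cannot all vanish on that piece, since $h$ would then vanish on an open set. Take one of minimal order that does not. A derivative of one order less vanishes on the piece and has a nonzero $\theta_i$-derivative at one of its points, for some $i$. By the implicit function theorem,
$$
\theta_i(s)=f(s,\theta_{-i}(s))\quad\text{for }s\text{ in a disc }O,\tag{9}
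$$
where $f$ is analytic and $\theta_{-i}$ denotes the other coordinates.

After shrinking $O$, we may assume that the argument of $f$ stays in a cube of half-side $\rho$. We may also assume that $f$ extends holomorphically, with an integer bound, to the concentric polydisc of radius $2\rho$. The disc and the cube can be taken rational. There are countably many choices of index, disc, cube and bound, so we fix one.

Truncating Taylor series and rounding coefficients gives a uniform $\epsilon$-net for these functions $f$ on the cube. Its size is at most $\exp(C\log^{p+2}(1/\epsilon))$.

Choose points $s_1,\dots,s_n\in O$ at mutual distance at least $cn^{-1/2}$. Any unit vector $x\in\mathbb R^n$ can be interpolated at these points by a sum of disjoint smooth bumps whose Cameron–Martin norm is at most $n^{k}$, for a fixed $k$ and all large $n$. The Cauchy–Schwarz inequality gives $\operatorname{Var}(\sum_lx_l\theta_i(s_l))\ge n^{-2k}$. Hence the vector $(\theta_i(s_l))_{l\le n}$ has density at most $n^{kn}$.

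Condition on $\theta_{-i}$ and take $\epsilon=n^{-k}/4$. A union bound over the net shows that (9) has probability at most
$$
\exp(C\log^{p+2}n)\,(2\epsilon)^n\,n^{kn}=\exp(C\log^{p+2}n)\,2^{-n}.
$$
This tends to zero as $n\to\infty$. ∎

For a continuous field, define a compact positive semidefinite operator on $H$ and a vector in $H$ by
$$
\mathsf A=\int_S\phi_s\otimes\phi_s\,ds,\qquad b=\int_S\mu(s)\phi_s\,ds .
$$
Then
$$
\mathsf A^jb=\int_S(K^j\mu)(s)\,\phi_s\,ds,\qquad K^{j+1}\mu(s)=\langle\phi_s,\mathsf A^jb\rangle.\tag{10}
$$

**Lemma 5.** *Almost surely, $\mathsf A$ is injective and $(\mathsf A^jb)_{j\ge0}$ is total in $H$.*

*Proof.* Suppose the field is free and $\mathsf Ae=0$. Then $\langle\phi_s,e\rangle=0$ on $S$, so $\langle\phi(a,z),e\rangle=0$ for all $z$. Thus a Gaussian convolution of $e$ vanishes, and $e=0$. By the spectral theorem, it remains to show that almost surely every positive eigenvalue is simple and has an eigenvector not orthogonal to $b$.

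*Reduction to one good field.* Let $X=C(S;\mathbb R^p)$. Cover $X\times(0,\infty)$ by countably many sets $U\times J$, where $U$ is an open ball and $J$ is a bounded open interval whose endpoints are positive and are not eigenvalues for any field in $U$. On $U$, the spectral projection $\Pi_J$ has a constant rank $k$. Let $\mathcal D$ be the Gram determinant of the vectors $\mathsf A^j\Pi_Jb$, $0\le j<k$, with $\mathcal D=1$ if $k=0$. It is continuous on $U$ and analytic along lines. The required property holds in $J$ exactly when $\mathcal D\ne0$.

Suppose $\mathcal D\not\equiv0$ on $U$. Its zero set is then covered by the sets
$$
\{\theta\in U:\ \theta+h\in U,\ \mathcal D(\theta)=0,\ \mathcal D(\theta+h)\ne0\},
$$
where $h$ runs through a countable dense family of smooth fields. Each such set meets every line parallel to $h$ in a countable set, so it has probability zero. It therefore suffices to find one field in $U$ with $\mathcal D\ne0$.

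*Local perturbations.* Fix a field $\theta_1$, an interior point $s$ and a value $\theta'\in\mathbb R^p$. Put $\phi'=\phi(a,s,\theta')$. Let $h_\epsilon$ be continuous, bounded uniformly in $\epsilon$, supported within distance $\epsilon$ of $s$, and equal to $\theta'-\theta_1(s)$ within distance $\epsilon-\epsilon^2$. Along the path $\theta_1+\tau h_\epsilon$, $0\le\tau\le1$, the operator $\mathsf A$ changes by $O(\epsilon^2)$. At $\tau=1$ the changes in $\mathsf A$ and $b$ are
$$
\pi\epsilon^2(\phi'\otimes\phi'-\phi_s\otimes\phi_s)+o(\epsilon^2)\qquad\text{and}\qquad\pi\epsilon^2\mu(s)(\phi'-\phi_s)+o(\epsilon^2).\tag{11}
$$
For small $\epsilon$, the eigenvalues issuing from a given positive eigenvalue $\lambda$ stay separated from the rest of the spectrum. Their total spectral projection is analytic in $\tau\in[0,1]$. So an analytic identity involving this projection that holds near $\theta_1$ in $X$ also holds at $\tau=1$.

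We will also let $\theta'\to\infty$, meaning that the weights are fixed and all $|q_r|\to\infty$. Then $\phi'$ stays bounded in $H$, while its absolute mass on each bounded set tends to zero. Hence $\phi'\to0$ weakly.

*Simple eigenvalues.* Choose $\theta_1\in U$ with the largest number of distinct eigenvalues in $J$. None of them splits near $\theta_1$. Let $\lambda$ be one of them, with projection $\Pi$. The absence of splitting is an analytic identity, so it persists at $\tau=1$. By (11) and first-order perturbation theory,
$$
\Pi(\phi'\otimes\phi'-\phi_s\otimes\phi_s)\Pi
$$
is a multiple of $\Pi$. Letting $\theta'\to\infty$ shows that $\Pi\phi_s\otimes\Pi\phi_s$ is a multiple of $\Pi$. If $\Pi$ had rank at least two, this would force $\Pi\phi_s=0$ at every interior point $s$, contradicting $\Pi\mathsf A\Pi=\lambda\Pi$. So all eigenvalues in $J$ are simple near $\theta_1$.

*Nonzero overlaps.* Suppose one of these eigenvectors is orthogonal to $b$ on a nonempty open set of fields. Move $\theta_1$ into that set, and let $(\lambda,e)$ be the eigenpair there. Put $y=(\lambda-\mathsf A)^{-1}b$, with the inverse taken on $e^\perp$. Orthogonality persists at $\tau=1$. The first-order change of $\langle b,e\rangle$ is $\langle\delta b,e\rangle+\langle y,\delta\mathsf A\,e\rangle$, where $\delta\mathsf A$ and $\delta b$ are given by (11). Hence
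$$
\langle\phi',e\rangle\big(\mu(s)+\langle\phi',y\rangle\big)=\langle\phi_s,e\rangle\big(\mu(s)+\langle\phi_s,y\rangle\big)\quad\text{for all }\theta'.
$$
Letting $\theta'\to\infty$ shows that both sides are zero. The second factor on the left tends to $\mu(s)>0$, so by analyticity the first factor vanishes for all $\theta'$. Thus $\langle\phi_s,e\rangle=0$ at every interior point $s$, which contradicts $\lambda>0$.

Each of the $k$ overlaps is therefore nonzero on a dense open subset of a neighborhood of the field chosen above. Any field in the intersection of these subsets has $\mathcal D\neq0$. ∎

## C Proof of Section 3

By Lemmas 4 and 5, it suffices to prove that $\eta_0=(a_0,\theta_0,\mu_0,\nu_0)$ is stable when $\theta_0$ is free, $(\mathsf A^jb)$ is total, and $\int_0^t\nu_0>0$ for all $t>0$.

**Step 1: one outbreak supplies a total family.** Define the exposure of a model by
$$
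g(t)=\int_S(\nu*m)(t,s)\,\phi_s\,ds\in H,
$$
so that $m(t,s)=\mu(s)+\langle\phi_s,g(t)\rangle$. Let $g^0$ be the exposure of $\eta_0$. With $V_j$ computed from $\nu_0$, equations (2) and (10) give
$$
g^0(t)=\sum_{j\ge0}V_{j+1}(t)\,\mathsf A^jb .
$$
Let $e\ne0$, and let $k$ be the first index with $\langle e,\mathsf A^kb\rangle\ne0$. Each $V_j$ is nondecreasing and positive on $(0,T]$, so $V_{j+1}\le V\cdot V_j$. Since $V(t)\to0$ as $t\to0$, the $k$th term dominates for small $t$, and $\langle e,g^0(t)\rangle\ne0$ there. As $g^0(0)=0$, the function $\langle e,g^0(\cdot)\rangle$ is not constant.

Let $(\omega_j)$ be an orthonormal basis of the mean-zero functions in $L^2(0,T)$. From now on, a subscript $j$ on a function of time denotes its integral against $\omega_j$. We have shown that $(g_j^0)$ is total.

**Step 2: competitors converge to the truth.** Suppose $\eta_0$ is not stable. Then there are sequences $\eta_n,\tilde\eta_n\in\mathcal M$ with
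$$
d_\infty(\eta_n,\eta_0)\to0,\qquad d_n=d(\eta_n,\tilde\eta_n)>0,\qquad \|F_{\eta_n}(\tilde\eta_n)-m_{\eta_n}\|_2=o(d_n).
$$
We drop the index $n$ from the components of the two models, and we pass to subsequences freely. By (2), $m\to m_0$ and $\partial_tm\to\partial_tm_0$ in $L^\infty$. Also $g_j\to g_j^0$ in $H$.

Put $\tilde g(t)=\int_S(\tilde\nu*m)(t,s)\tilde\phi_s\,ds$. The residual $\varrho=F_\eta(\tilde\eta)-m$ satisfies
$$
\varrho_j(s)=\langle\tilde\phi_s,\tilde g_j\rangle-\langle\phi_s,g_j\rangle,\qquad\|\varrho_j\|_{L^2(S)}=o(d_n).\tag{12}
$$
The backgrounds have dropped out because $\omega_j$ has mean zero.

Let $\mathcal C^*$ be the closed convex hull of the symmetric set $\mathcal C$ of Lemma 1. It is compact, and each $\tilde g_j$ lies in a fixed multiple of it. Since $d_n$ is bounded, we may assume that $\tilde a\to a_*$, that each $\tilde g_j$ converges, and that each $\varrho_j\to0$ almost everywhere. For almost every $s$, every limit point of $\tilde\theta(s)$ then satisfies the equations of Lemma 3(a), with $\gamma_j=\lim\tilde g_j$. Hence
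$$
\tilde a\to a_0,\qquad \tilde\phi_s\to\phi_s^0\quad\text{for almost every }s.\tag{13}
$$

**Step 3: the feature error is $o(d_n)$.** Put $\Delta_s=\tilde\phi_s-\phi_s$ and $v=\tilde V-V$. Integration by parts gives
$$
(\tilde\nu-\nu)*m=v(t)\mu(s)+v*\partial_tm.\tag{14}
$$
Moreover,
$$
\tilde g-g=\int_S\big((\tilde\nu-\nu)*m\big)\phi_s\,ds+\int_S(\tilde\nu*m)\,\Delta_s\,ds .
$$
We have $\|v\|_2\le d_n$, $\int_S\|\Delta_s\|\,ds\le Cd_n$ and $\Delta_s\in\|\Delta_s\|\,\mathcal C$. So $(g_j-\tilde g_j)/d_n$ lies in a fixed multiple of $\mathcal C^*$. We may assume that it converges for each $j$, and we now write $\gamma_j$ for this limit. By (12), (13) and bounded convergence,
$$
\langle\Delta_s/d_n,\ g_j\rangle\to\langle\phi_s^0,\gamma_j\rangle\quad\text{in }L^2(S).\tag{15}
$$
Along a subsequence, (15) also holds almost everywhere for every $j$.

The set $\mathcal C$ is compact and $(g_j^0)$ is total. So there is a finite $j_0$ for which $\max_{j\le j_0}|\langle f,g_j^0\rangle|$ is bounded away from zero on $\mathcal C$. Since $g_j\to g_j^0$, for all large $n$ we have
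$$
\|\Delta_s\|\le C\max_{j\le j_0}|\langle\Delta_s,g_j\rangle|\quad\text{for every }s\in S.\tag{16}
$$
By (15), the sequence $\Delta_s/d_n$ is therefore bounded for almost every $s$.

Fix such a point $s$ at which (13) and the pointwise form of (15) hold and $\theta_0(s)$ is regular. By (F3), after reordering the components of $\tilde\theta(s)$, both $(\tilde a,\tilde\theta(s))$ and $(a,\theta(s))$ converge to $(a_0,\theta_0(s))$. The derivative of $\phi$ is injective there, so
$$
|\tilde a-a|+|\tilde\theta(s)-\theta(s)|\le C_s\|\Delta_s\|=O(d_n).
$$
Such points exist by freeness. Using one of them, we may assume that $(\tilde a-a)/d_n\to\alpha$. For each such $s$, any limit point $u$ of $(\tilde\theta(s)-\theta(s))/d_n$ satisfies (8), by (15). Lemma 3(b) gives $\gamma_j=0$ for all $j$. Now (15) and (16) yield
$$
\int_S\|\Delta_s\|^2\,ds=o(d_n^2).\tag{17}
$$

**Step 4: the background and the temporal kernel.** By (17), $\|\tilde K-K\|=o(d_n)$. Using (14), we obtain $\varrho=\mathcal L(\tilde\mu-\mu,v)+o(d_n)$ in $L^2$, where
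$$
\mathcal L(f,v)(t,s)=f(s)+v(t)\,K_0\mu_0(s)+(v*K_0\partial_tm_0)(t,s).
$$
We show that $\mathcal L$ is bounded below on $L^2(S)\times L^2(0,T)$.

When $\int v=0$, the first two terms are orthogonal. Their sum is thus bounded below on a subspace of codimension one. The third term is a Hilbert–Schmidt operator of $v$. Hence $\mathcal L$ has closed range, and it suffices to prove injectivity.

The vectors $b$ and $\mathsf Ab$ are independent, and $\mathsf A$ is injective. By (10), $K_0\mu_0$ and $K_0^2\mu_0$ are independent. Choose $e\in L^2(S)$ with $\langle e,K_0\mu_0\rangle=0$ and $\langle e,K_0^2\mu_0\rangle=1$. By (2),
$$
k(t):=\langle e,K_0\partial_tm_0(t,\cdot)\rangle=\nu_0(t)+(\nu_0*k_1)(t)
$$
for a bounded function $k_1$.

Suppose $\mathcal L(f,v)=0$. Testing against $e$ shows that $v*k$ is constant. It is continuous and vanishes at $0$, so $v*k=0$. Uniqueness for Volterra equations of the second kind gives $v*\nu_0=0$ on $[0,T]$. Titchmarsh's convolution theorem says that the left endpoints of supports add under convolution. Since $0\in\operatorname{supp}\nu_0$, we get $v=0$ and then $f=0$.

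It follows that $\|\tilde\mu-\mu\|_2+\|v\|_2=o(d_n)$. Together with (17), this gives $d_n=o(d_n)$, a contradiction. So $\eta_0$ is stable.

Openness is immediate from the definition of stability. For density, use the convexity of $\Theta$ to move a given $C^\beta$ field slightly into the interior. Then add a Matérn field with smoothness greater than $\beta$ and small variance. ∎

## D Proof of Section 4

The following lemma holds for every process (1). Its constants depend only on $S$, $T$, $B$ and the bound on the spatial kernels.

**Lemma 6.** *(a) For a bounded deterministic function $f$, put $X_f=N^{-1}\sum_if(t_i,s_i)-\iint fm$. If $1\le D\le N$, then any family of at most $2e^D$ functions bounded by one satisfies $\mathbb E\max_fX_f^2\le CD/N$.*

*(b) Let $\mathbb P$ and $\tilde{\mathbb P}$ be the laws given by $(\mu,\nu,\upsilon)$ and $(\tilde\mu,\tilde\nu,\tilde\upsilon)$, and let $m$ be the mean incidence under $\mathbb P$. Then*
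$$
\mathrm{KL}(\mathbb P\,\|\,\tilde{\mathbb P})\le CN\|\tilde\mu+\tilde\nu*\tilde Km-m\|_2^2+C\sup_{t,s,s'}|\tilde\nu(t)\tilde\upsilon(s,s')-\nu(t)\upsilon(s,s')|^2 .
$$

*Proof.* (a) The process is a union of independent clusters started by a Poisson process of intensity $N\mu$ (Hawkes and Oakes, 1974). Each case has children at a bounded rate. So the size of a cluster up to time $T$ is dominated by a Yule process at time $T$, which is a geometric variable.

Let $Y_{t,s}$ be the sum of $f$ over a cluster started at $(t,s)$. For $|x|$ below a fixed constant,
$$
\log\mathbb Ee^{xNX_f}=N\iint\mu(s)\,\mathbb E\big[e^{xY_{t,s}}-1-xY_{t,s}\big]\,ds\,dt\le CNx^2 .
$$
Hence $\mathbb P(|X_f|>y)\le2\exp(-cN\min(y^2,y))$. A union bound and integration give the claim.

(b) The divergence equals $\mathbb E\iint\{\lambda\log(\lambda/\tilde\lambda)-\lambda+\tilde\lambda\}$. Since $\tilde\lambda\ge N/B$, this is at most $(B/N)\,\mathbb E\iint(\tilde\lambda-\lambda)^2$. At each $(t,s)$,
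$$
(\tilde\lambda-\lambda)/N=(\tilde\mu+\tilde\nu*\tilde Km-m)+X_f,
$$
where $f$ is bounded by the uniform distance between the two triggering kernels. Apply (a) to this one function. ∎

*Proof of Theorem 2.* Since $d$ is bounded, we may assume $D\le N$. Let $\Lambda_{\tilde\eta}$ be the intensity of $\tilde\eta$ evaluated on the data, divided by $N$. Put
$$
h^2(\tilde\eta)=\iint\big(\sqrt{\Lambda_{\tilde\eta}}-\sqrt{\Lambda_\eta}\big)^2,\qquad Z=1+N^{-1}\#\{\text{cases}\}.
$$
For a fixed $\tilde\eta$,
$$
\exp\Big\{\frac{\ell(\tilde\eta)-\ell(\eta)+Nh^2(\tilde\eta)}2\Big\}=\prod_i\sqrt{\frac{\tilde\lambda(t_i,s_i)}{\lambda(t_i,s_i)}}\ \exp\Big\{-\iint\big(\sqrt{\lambda\tilde\lambda}-\lambda\big)\Big\}.
$$
The right side is the terminal value of a nonnegative local martingale started at one, so its mean is at most one.

Let $\bar\eta$ be a point of the net within $1/N$ of $\hat\eta$. Summing over the net and using Jensen's inequality gives
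$$
\mathbb E\big[\ell(\bar\eta)-\ell(\eta)+Nh^2(\bar\eta)\big]\le2D .
$$
We have $|\Lambda_{\bar\eta}-\Lambda_{\hat\eta}|\le CZ/N$, and both intensities are at least $1/B$. Hence $|\ell(\bar\eta)-\ell(\hat\eta)|\le CZ^2$, where $\mathbb EZ^2\le C$.

For any $\eta^*\in\mathcal F$ we have $\ell(\hat\eta)\ge\ell(\eta^*)-1$. Lemma 6(b) gives $\mathbb E[\ell(\eta)-\ell(\eta^*)]\le CNd_\infty(\eta^*,\eta)^2$. Therefore
$$
\mathbb Eh^2(\bar\eta)\le C\{d_\infty(\eta^*,\eta)^2+D/N\}.
$$

By Chebyshev's inequality, $Z$ is bounded by a constant outside an event of probability $C/N$. This event contributes at most $C/N$ to the risk. Outside it all normalized intensities are bounded, so $\|\Lambda_{\bar\eta}-\Lambda_\eta\|_2^2\le Ch^2(\bar\eta)$. Applying Lemma 6(a) at each $(t,s)$ and integrating, we also get
$$
\mathbb E\max_{\tilde\eta}\|\Lambda_{\tilde\eta}-F_\eta(\tilde\eta)\|_2^2\le CD/N,
$$
where the maximum is over the net and $\eta$. By the triangle inequality, these bounds control $\|F_\eta(\bar\eta)-m_\eta\|_2^2$. The theorem follows from (4) and $d(\hat\eta,\bar\eta)\le C/N$. ∎

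In the remaining proofs, "$n$ bumps" means functions $\psi_1,\dots,\psi_n$ with disjoint supports inside a fixed disc of $S$. Each is a translate of one smooth bump of height one, rescaled to a radius of order $n^{-1/2}$. Thus $\|\psi_k\|_2^2\asymp1/n$, and $\|\sum_kx_k\psi_k\|_{C^\beta}\le Cn^{\beta/2}$ whenever $\max_k|x_k|\le1$.

If two models differ only in the coordinate $q_1^1$ of the field, and $w_1$ is bounded away from zero, then (F3) for a single Gaussian and compactness give
$$
\|\phi_s-\tilde\phi_s\|\asymp|q_1^1(s)-\tilde q_1^1(s)|.\tag{18}
$$

*Proof of Corollary 1.* Put $n=\lceil N^{1/(\beta+1)}\rceil$.

*Upper bounds.* By the classical entropy bound for Hölder balls, $\mathcal M_\beta(L)$ has an $n^{-\beta/2}$-net for $d_\infty$ with at most $e^{Cn}$ elements. Take this net as $\mathcal F$ in Theorem 2. The risk is at most $C(n^{-\beta}+n/N)\le CN^{-\beta/(\beta+1)}$.

For networks we use Theorem 5 and Lemma 5 of Schmidt-Hieber (2020). They concern ReLU networks with weights bounded by one, depth $O(\log N)$, width $O(n)$ and $O(n\log N)$ nonzero weights. Such networks approximate a $C^\beta$ ball in two variables, or a $C^{\beta/2}$ ball in one variable, uniformly within $Cn^{-\beta/2}$. Their metric entropy at scale $1/N$ is $O(n\log^3N)$. Use them for $\theta$, $\mu$ and $\nu$, and project the outputs onto the convex sets $\Theta$, $[1/B,B]$ and $[0,B]$. Theorem 2 gives the bound $CN^{-\beta/(\beta+1)}\log^3N$.

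*Lower bounds.* For $x\in\{0,1\}^n$, obtain $\eta_x$ from $\eta_0$ by adding $\epsilon n^{-\beta/2}\sum_kx_k\psi_k$ to $q_1^1$. For a small fixed $\epsilon$ and large $N$, all these models lie in $\mathcal U$.

The Varshamov–Gilbert bound provides at least $2^{n/8}$ vectors $x$ at mutual Hamming distance at least $n/8$. By (18), the corresponding models are separated by $c\epsilon n^{-\beta/2}$ in $d$. They share $\mu$ and $\nu$, so (4) gives $d(\eta_x,\eta_{x'})\le C\|\upsilon_x-\upsilon_{x'}\|_2$. The kernels are therefore separated by the same order.

By Lemma 6(b), the pairwise divergences are at most $C\epsilon^2Nn^{-\beta}\le C\epsilon^2n$. For small $\epsilon$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives a squared risk of at least $cn^{-\beta}$ for both losses. ∎

## E Proof of Section 5

Consider two kernels with the same $\mu$ and $\nu$. By (2) and Lemma 6(b),
$$
\mathrm{KL}\le CN\Big(\sum_{j\ge0}\frac{(BT)^{j+1}}{(j+1)!}\,\|(\tilde K-K)K^j\mu\|_\infty\Big)^2+C\|\tilde\upsilon-\upsilon\|_\infty^2.\tag{19}
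$$
The terms with $j\ge n$ contribute at most $C^n/n!$ to the inner sum.

*Proof of Theorem 3(a).* Let $n=\lceil\log N/\log\log N\rceil$, so that $C^n/n!=N^{-1+o(1)}$. Take $2n$ bumps, and consider the vectors $x\in[-1,1]^{2n}$ for which $f=\sum_kx_k\psi_k$ is orthogonal to $K^j\mu$ for all $j<n$. They form a nonempty polytope, cut from the cube by $n$ linear equations. A vertex has at least $n$ coordinates equal to $\pm1$. For a vertex,
$$
\|f\|_2\asymp1,\qquad\|f\|_\infty\le1,\qquad\|f\otimes f\|_{C^\beta}\le Cn^{\beta/2}.
$$
Put $\upsilon_N=\upsilon+\epsilon n^{-\beta/2}f\otimes f$ with a small fixed $\epsilon$. This kernel is nonnegative for large $N$ and satisfies the two stated bounds. The terms with $j<n$ in (19) vanish. So the divergence is at most $N^{-1+o(1)}+Cn^{-\beta}$, which tends to zero.

*Proof of Theorem 3(b).* Let $n=\lceil\log N\rceil$ and $n_1=n(n+1)(n+2)/2$. Take $n_1+1$ bumps. For $x$ on the unit sphere of $\mathbb R^{n_1+1}$, obtain $\theta_x$ from $\theta_0$ by adding $\epsilon n_1^{-\beta/2}\sum_kx_k\psi_k$ to $q_1^1$. For a small fixed $\epsilon$ and large $N$, this field has values in $\Theta$ and satisfies $\|\theta_x-\theta_0\|_{C^\beta}\le L$. Let $K_x$ be the operator of its source-indexed kernel (5).

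Each function $\phi_{s'}(\cdot)$ is entire and uniformly bounded on any fixed complex polydisc. So for $j\ge1$, the function $K_x^j\mu$ is entire and bounded by $C^j$ on that polydisc. Take the polydisc large compared with $S$. Cauchy's estimates then show that the Taylor polynomial of $K_x^j\mu$ at the origin, of total degree $n$, approximates it on $S$ within $C^je^{-n}\le C^j/N$.

The coefficients of these polynomials, for $1\le j\le n$, define a continuous map from the sphere to $\mathbb R^{n_1}$. By the Borsuk–Ulam theorem, it takes the same value at some pair $x$ and $-x$. Write $\theta_N^\pm$ and $K_\pm$ for the corresponding fields and operators. Then $\|K_+^j\mu-K_-^j\mu\|_\infty\le2C^j/N$ for $0\le j\le n$. For $j<n$,
$$
(K_+-K_-)K_+^j\mu=(K_+^{j+1}\mu-K_-^{j+1}\mu)-K_-(K_+^j\mu-K_-^j\mu)=O(C^{j+1}/N).
$$
Since $C^n/n!=o(1/N)$, the inner sum in (19) is $O(1/N)$. The divergence is at most $C/N+Cn_1^{-\beta}$, which tends to zero. By (18),
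$$
\int_S\|\phi_s^+-\phi_s^-\|^2\,ds\asymp n_1^{-\beta-1}\asymp(\log N)^{-3(\beta+1)} .
$$

In both parts, Pinsker's inequality shows that the total variation distance between the two laws tends to zero. Le Cam's two-point bound then gives the assertion about estimators. ∎
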